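# Congruence Closure Modulo Permutation Equations with Constants and One Nested Equation Realizes Every R.E. Polynomial-Time Turing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lynch showed that the word problem for ground equations modulo a fixed finite set of flat permutation equations is decidable in polynomial time. We show that every possible complexity occurs just beyond such theories. We allow the constants $0$ and $1$ in the arguments that a flat equation does not move, and we add one linear equation of depth two that exchanges two variables. For every recursively enumerable language $L$, we construct a finite theory of this form whose word problem, with the ground equations as part of the input, is polynomial-time Turing equivalent to $L$. The nested equation depends on $L$ only through its number of arguments. Both this equation alone and the flat equations alone have polynomial-time word problems. It follows that these theories include NP-complete and coNP-complete cases and cases of every recursively enumerable Turing degree, and that recognizing the polynomial-time cases is $\Sigma^0_3$-complete.

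## 1 Introduction

Congruence closure decides in polynomial time whether a ground equation follows from finitely many others [7, 12, 18]. In verification some function symbols also obey axioms. One then fixes a finite theory $E$ and asks the same question modulo $E$, with the ground equations given as input. We call this problem $\mathrm{WP}(E)$.

Its complexity is known for several theories. It is undecidable for associativity [20] and EXPSPACE-hard for associativity with commutativity [14]. It is polynomial for each finite shallow theory, in which variables occur at depth at most one [6, 19] (see also [2]). Kim and Lynch [11] extended abstract congruence closure [3] to *permutation equations* $f(x_1,\dots,x_k)\approx f(x_{\rho(1)},\dots,x_{\rho(k)})$. For each fixed set of these they construct a congruence closure in cubic time, and they also allow an added idempotency, nilpotency or unit law.

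The natural next class consists of the *leaf permutative* equations, which permute the variables of a linear term of any depth [1]. Undecidability is known for some problems in this area: unification for variable-permuting theories [17], and static equivalence for leaf permutative theories [8]. Such results still leave room for a classification of $\mathrm{WP}(E)$ into a few complexities, with a syntactic description of the polynomial cases.

In this paper, we show that no such classification exists, even with a single non-flat equation. That equation is
$$e:\quad f(s(x_1),x_2,g(x_3),x_4,\dots,x_k)\approx f(s(x_2),x_1,g(x_3),x_4,\dots,x_k).$$
Each of our other equations is a permutation equation for a transposition, with $0$ or $1$ substituted for some of the unmoved variables. For every recursively enumerable (r.e.) language $L$, we find an arity $k$ and a finite set $E$ of these flat equations such that $\mathrm{WP}(E\cup\{e\})$ is polynomial-time Turing equivalent to $L$. Since flat theories are polynomial, neither the number of nested equations nor their depth can be lowered. To our knowledge, this realization theorem has not been shown before even for unrestricted finite equational theories.

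The main difficulty is the upper bound. A theory that simulates a machine must also be decided on ground equations that corrupt the counters or start the machine in an unreachable configuration, and none of these inputs may be harder than $L$. The closest earlier work is by Mekler, Nelson and Shelah [15]. They gave a finite theory whose word problem is decidable for each fixed presentation but not uniformly. Our construction yields such a theory that is leaf permutative and has a polynomial-time word problem for each fixed presentation. Kharlampovich, Myasnikov and Sapir [10] control counter machines on all configurations to obtain single finitely presented groups with decidable but arbitrarily hard word problems.

We use several known ideas. Malformed inputs are made trivial, as in [15] and in the non-dichotomy theorem of Bodirsky and Grohe for constraint satisfaction [4]. We also use the completion of partial algebras [9], Minsky's coding of counters by prime powers [16], and Post's observation that backward steps of a deterministic machine do not affect acceptance [20].

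## 2 Preliminaries

We write $\approx_E$ for the equational theory induced by a set of equations $E$. An equation is *flat* if both sides have depth at most one. For a fixed finite $E$, an instance of $\mathrm{WP}(E)$ consists of a finite set $P$ of ground equations and two ground terms $t,t'$. The question is whether $t\approx_{E\cup P}t'$.

Our theories use constants $0,1$, unary symbols $s,g$, and a symbol $f$ of arity $k\ge3$. An instance may also contain uninterpreted symbols. A *guarded transposition* is obtained from the permutation equation for $f$ that exchanges $x_i$ and $x_j$ by substituting $0$ or $1$ for some of the other variables. From now on, $E$ is a finite set of guarded transpositions and $e$ is the equation displayed above. Multisets are written $\{\!\{\cdots\}\!\}$.

**Example 1.** The guarded transposition $f(1,x_2,x_3,x_4)\approx f(1,x_4,x_3,x_2)$ exchanges the second and fourth arguments when the first equals $1$.

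Languages are subsets of $\{a,b\}^*$. The *codeword* of $w=w_1\cdots w_j$ is
$$\hat w=aab\,w_1b\,w_2b\cdots w_jb\,aa .$$
The factor $aa$ occurs in $\hat w$ only at its two ends. Hence no codeword is a proper factor of another.

A *counter machine* has counters $1,\dots,d$ and a one-way input. Each transition is labeled by a letter to be read, or by $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$. The last two require counter $i$ to be positive and zero, respectively. Our machines are deterministic: the transitions leaving a state have distinct labels, all taken from one of the sets $\{a,b\}$, $\{\mathrm{inc}_i\}$, $\{\mathrm{dec}_i,\mathrm{zero}_i\}$.

**Theorem 1** (see [16]). *From an index of an r.e. language $L$ one can construct a counter machine $M$ with states $q_{\rm in}$ and $q_{\rm acc}$ such that the words read by runs from $q_{\rm in}$, with all counters zero, to $q_{\rm acc}$ are exactly the words $\hat w$ with $w\in L$.*

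We assume that no transition enters $q_{\rm in}$ or leaves $q_{\rm acc}$. We also let $M$ begin with the transitions $\mathrm{zero}_1,\dots,\mathrm{zero}_d$, with no alternatives. Thus it gets stuck if it is started with a nonzero counter.

## 3 Congruence closure modulo guarded transpositions and one nested equation

We first reduce $\mathrm{WP}(E\cup\{e\})$ to connectivity in an infinite graph. Given an instance, let $S$ consist of $0$, $1$ and all its subterms, and let $n=|S|$. An equivalence $\sim$ on $S$ is *compatible* if any two members of $S$ with the same head symbol and equivalent arguments are equivalent.

**Definition 2.** Let $\sim$ be a compatible equivalence.

(i) Put $A_0=S/{\sim}$, and put $s([t])=[s(t)]$ whenever $s(t)\in S$. To each class $u$ on which $s$ remains undefined, attach its own *ray* $s(u),s^2(u),\dots$ of new elements. The resulting set $A$ is the *frame* of $\sim$. We write $0,1$ for $[0],[1]$. An element is *marked* if it is a class containing a term headed by $g$.

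(ii) Two tuples in $A^k$ are *adjacent* if they are the argument tuples of an equation of $E$ under an assignment in $A$, or if they differ by an *$e$-step*. An $e$-step requires the third entry to be marked, and replaces the first two entries $(s(x),y)$ by $(s(y),x)$ for some $x,y\in A$. Tuples joined by a path are *connected*.

An $e$-step preserves the multiset $\{\!\{u_1,s(u_2)\}\!\}$, where $u_1,u_2$ are the first two entries. Put $A_j=\bigcup_{i\le j}s^i(A_0)$. The following facts are immediate from the construction.

- We have $|A_j|\le (j+1)n$ and $s^{-1}(A_1)=A_0$. Distinct elements with the same image under $s$ lie in $A_0$.
- A component of the graph with edges $u\to s(u)$ is either finite, contained in $A_0$, with one cycle, or infinite, with one ray and no cycle.
- There is a *height* function $h:A\to\mathbb Z$ with $h(s(u))=h(u)+1$, except at one element of each cycle, where this holds modulo the cycle length. We normalize $h$ to vanish at $0$, and at some element of $A_0$ in every other component. Then $|h|\le n$ on $A_0$, $h\ge -n$ everywhere, and at most $n$ elements have any given height.

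Consider the following procedure.

*Closure*$(P,t,t')$

1. Let $\sim$ be the least compatible equivalence containing $P$.
2. While there are inequivalent terms $f(\bar r),f(\bar r')\in S$ whose argument tuples are connected over the current frame, merge their classes and pass to the least compatible equivalence containing the result.
3. Return true if $t\sim t'$, and false otherwise.

There are fewer than $n$ merges, so the procedure makes $O(n^3)$ connectivity tests, all on tuples in $A_0^k$.

**Lemma 3.** *Write $\equiv$ for the restriction of $\approx_{E\cup\{e\}\cup P}$ to $S$.*

*(i) Every equivalence reached by Closure is contained in $\equiv$.*

*(ii) Every compatible equivalence that contains $P$ and admits no merge in step 2 contains $\equiv$.*

*In particular, Closure returns the correct answer.*

*Proof.* (i) Suppose the current equivalence is contained in $\equiv$. Send each element $s^j([r])$ to the class of the term $s^j(r)$ modulo $E\cup\{e\}\cup P$. This map is well defined, preserves $0$, $1$ and $s$, and sends marked elements into the range of $g$. So $f$ takes equal values on the images of adjacent tuples, and the next merge is sound.

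(ii) We define an algebra on $A\cup\{\bot\}$. Extend $s$ by $s(\bot)=\bot$. Put $f(\bar u)=[f(\bar r)]$ if $f(\bar r)\in S$ and $\bar u\in A^k$ is connected to $[\bar r]$. For any other symbol $\varphi$, put $\varphi([\bar r])=[\varphi(\bar r)]$ if $\varphi(\bar r)\in S$. All remaining values are $\bot$. The hypotheses make these operations well defined. Every $r\in S$ evaluates to $[r]$, so $P$ holds.

Now evaluate an equation of $E\cup\{e\}$ under any assignment. A value of $g$ is either marked or $\bot$. Hence the two argument tuples either both contain $\bot$ or are adjacent, and the equation holds in both cases. The algebra is therefore a model that separates inequivalent members of $S$. ∎

The same proof applies to $E$ alone and to $e$ alone. In these cases a tuple is connected to at most $k!$ tuples and $2n$ tuples, respectively. So $\mathrm{WP}(E)$ and $\mathrm{WP}(\{e\})$ are decidable in polynomial time.

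The next lemma is needed when the input forces $0=1$. A *shift* replaces entries $s(x),y$ in any two places of a tuple by $x,s(y)$.

**Lemma 4.** *One can decide in polynomial time whether two tuples in $A_1^5$ are related by a sequence of shifts.*

*Proof.* As long as no entry lies on a cycle, shifts preserve the sum of the heights, so all heights stay $O(n)$. Thus a polynomial search from each tuple either lists its whole class or finds a tuple with an entry on a cycle. We may assume that both searches find such a tuple.

Shifts keep each entry in its component, so we may also assume that corresponding entries lie in the same component. Let $\delta$ be the greatest common divisor of the cycle lengths of these components. Shifts preserve the sum of the heights modulo $\delta$. We claim that equality of these residues is sufficient.

An entry on a cycle can supply or absorb any number of symbols $s$ while staying on the cycle. Using it, we can move any other entry anywhere in its component. In both tuples, move all entries of finite components onto their cycles. Fix one such place $i$, and use it to make the tuples agree in the other places. The two entries in place $i$ now lie on one cycle, at a distance divisible by $\delta$. Taking another entry once around a cycle of length $\lambda$ moves entry $i$ by $\pm\lambda$. These moves generate all multiples of $\delta$ modulo the length of its own cycle. ∎

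We now use guarded transpositions to express programs with three registers $X,Y,U$.

**Definition 5.** For $Z\in\{X,Y,U\}$, the *increment* $Z^+$ applies $s$ to the register $Z$. The *tests* $X?$, $Y?$ and $U?$ change nothing. They are executable when $X=0$, when $Y=0$ and when $U$ is marked, respectively. A *program* $\Gamma$ is a finite directed multigraph whose edges are labeled by these six instructions, each of which occurs. Its vertices are called *states*.

A *configuration* is a state together with values in $A$ for the registers. Two configurations are *connected* if they are joined by a sequence of executions of edges, each taken forward or backward.

The *control graph* of $\Gamma$ is obtained by replacing each edge $p\to q$ by an undirected path $p,v,v',q$ with two new vertices. We call the first six argument places of $f$ the *data places* and name them $W_1,W_2,W_3,X,Y,U$. They are followed by one *pair* of places for each vertex of the control graph, and this determines $k$. A pair is *on* if it holds $(1,0)$ and *off* if it holds $(0,1)$.

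A *guard* prescribes constants for some data places. The outer edges $pv$ and $v'q$ always have the guard
$$(W_1,W_2,W_3)=(1,0,1).\tag{1}$$
Figure 1 gives the guard of the middle edge and the swaps allowed at the new vertices.

| Instruction | Guard of $vv'$ | Swap at $v$ | Swap at $v'$ | Guard of both swaps |
|---|---|---|---|---|
| $Z^+$ | $Z=1$ | $(Z\ W_2)$ | $(Z\ W_1)$ | $W_3=1$ |
| $X?$ | $X=0$ | none | none | |
| $Y?$ | $Y=0$ | none | none | |
| $U?$ | $U=1,\ W_2=1$ | $(U\ W_3)$ | $(U\ W_3)$ | $W_1=1,\ W_2=0$ |

*Figure 1: Guards and swaps for the instructions of a program*

**Definition 6.** The set $E_\Gamma$ consists of the following guarded transpositions. Places that are not mentioned hold distinct variables.

(i) For each swap at a vertex, there is an equation exchanging the two places of the swap. In it the pair of that vertex is on, all other pairs are off, and the guard of the swap is imposed.

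(ii) For each ordered pair $(z,z')$ of adjacent vertices, there is an equation exchanging the two places of the pair of $z'$. In it the pair of $z$ is on, all remaining pairs are off, and the guard of $zz'$ is imposed.

The *code* $\langle\gamma\rangle$ of a configuration $\gamma$ is the tuple that satisfies (1), holds the register values of $\gamma$, has the pair of the state of $\gamma$ on, and has all other pairs off.

Call a frame *regular* if $0\ne1$, $s(1)=1$, and $1$ is marked.

**Lemma 7.** *Fix a program $\Gamma$ and let $E=E_\Gamma$.*

*(i) Over a regular frame, two configurations are connected if and only if their codes are connected.*

*(ii) There is a polynomial-time algorithm that, given any frame and two tuples in $A_0^k$, does one of two things. Either it decides whether they are connected, or it finds that the frame is regular and connects each tuple to a code with register values in $A_1$.*

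*Proof.* If a search lists the whole component of either tuple, then connectivity is decided. We use this without further mention.

*Case 1: in one of the tuples, some pair is neither on nor off.* This remains so along every path. Only $e$-steps and exchanges of that pair are possible, so the component has size $O(n)$.

*Case 2: all pairs are on or off, and $0=1$.* The equations of Definition 6(ii) change nothing, and every swap is available whenever its guard holds.

While $W_3\neq1$, the only moves are $e$-steps and the swap $(U\ W_3)$, which requires $W_1=W_2=1$. These moves preserve $X$, $Y$, $\{\!\{U,W_3\}\!\}$ and $\{\!\{W_1,s(W_2)\}\!\}$. So a connected set of tuples with $W_3\ne1$ has size $O(n)$ and has at most one neighbor with $W_3=1$. We may therefore assume that both tuples have $W_3=1$ and entries in $A_1$, and consider only paths on which $W_3=1$.

On such paths the swaps generate all permutations of the other five data places. If $1$ is unmarked, there are no other moves. If $1$ is marked, an $e$-step is a shift followed by a transposition. The tuples are then connected exactly when shifts turn the five entries of one into a permutation of those of the other, and Lemma 4 decides this.

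*Case 3: all pairs are on or off, and $0\ne1$.* Unless the vertices whose pairs are on form a single vertex or an edge, only $e$-steps apply.

Suppose they form an edge $zz'$. Besides $e$-steps, one can only turn $z$ or $z'$ off, and this requires the guard of $zz'$. Since $e$-steps do not depend on the pairs, those made while two pairs are on can be postponed until one has been turned off. After an initial search of size $O(n)$, we may thus regard each tuple as located at one vertex. The moves are $e$-steps, the swap at that vertex, and crossing an edge whose guard holds.

At a state of $\Gamma$, a tuple that is not a code admits only $e$-steps. The inner vertices $v,v'$ of an instruction can be entered and left only through codes. While a tuple stays at these two vertices, the following multisets are invariant, and the data places not occurring in them are unchanged.

- For a test, the invariants are $\{\!\{W_1,s(W_2)\}\!\}$ and $\{\!\{U,W_3\}\!\}$.
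- For $Z^+$, the invariant is $\{\!\{W_1,s(W_2),s(Z),1\}\!\}$ at $v$ and $\{\!\{W_1,s(W_2),Z,s(1)\}\!\}$ at $v'$. These expressions agree on the middle edge, where $Z=1$.

For the given tuples these multisets have their elements in $A_1$. Hence a search of size $O(n^2)$ either lists the component or reaches a code with register values in $A_1$.

It remains to describe a *passage*, that is, a path between codes with no code in between. A passage that stays at a state returns to the same code. A passage through a test changes no register, because $W_3=1$ at both ends.

For $Z^+$, a code with $Z=u$ at the $v$ end gives the invariant $\{\!\{1,s(0),s(u),1\}\!\}$. A code with $Z=u'$ at the $v'$ end gives $\{\!\{1,s(0),u',s(1)\}\!\}$. So a passage that enters and leaves at $v$ preserves $s(Z)$, and one that enters and leaves at $v'$ preserves $Z$. A passage between the two ends satisfies
$$\{\!\{s(u),1\}\!\}=\{\!\{u',s(1)\}\!\}.\tag{2}$$

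Suppose the frame is not regular. If $1$ is unmarked, a passage through an increment contains no $e$-step. It only permutes entries, so by (1) it changes no register. If $s(1)\ne1$, then (2) forces $u'=1$ and $s(u)=s(1)$. In this case any register changed by a passage receives a value in $A_0$. Either way, all reachable codes have register values in $A_1$, and the component has polynomial size. This proves (ii).

Now suppose the frame is regular. Then (2) says that $u'=s(u)$, so a passage through an increment joins connected configurations. Conversely, $(W_1,W_2,Z)$ can run through
$$(1,0,u),\quad(1,u,0),\quad(s(u),1,0),\quad(s(u),0,1),\quad(1,0,s(u)),$$
crossing $vv'$ just before the last move.

The paths for $X?$ and $Y?$ can be crossed exactly when the register is $0$.

Finally, enter the path for $U?$ from either end with $U=u$. At the first crossing of $vv'$ we have $U=1$, hence $W_3=u$, and we have $W_2=1$. But $W_2=0$ on entry and at every swap. So an $e$-step was made while $W_3=u$, and $u$ is marked. Conversely, if $u$ is marked, we can swap, make the $e$-step from $(1,0)$ to $(s(0),1)$, cross $vv'$, and undo both moves. This proves (i). ∎

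A program reads its input from the marks. The *letter graph* of a frame has vertex set $A$ and, for every marked $u$, the two arcs
$$u\xrightarrow{\,a\,}s^2(u),\qquad s(u)\xrightarrow{\,b\,}s^3(u).$$
Its components, taken without regard to direction, are singletons or subsets of $A_3$. A component $K$ is *ambiguous* if one of its vertices is entered by both an $a$-arc and a $b$-arc. Every arc leaving $u$ ends at $s^2(u)$. So in an unambiguous component each vertex has at most one outgoing arc.

In a program, an *$a$-edge* and a *$b$-edge* from $p$ to $q$ stand for the following paths with new inner states:
$$p\xrightarrow{U?}\cdot\xrightarrow{U^+}\cdot\xrightarrow{U^+}q,\qquad\qquad p\xleftarrow{U^+}\cdot\xrightarrow{U?}\cdot\xrightarrow{U^+}\cdot\xrightarrow{U^+}\cdot\xrightarrow{U^+}q .$$
From a configuration at an inner state, following the increments forward leads in at most three steps to a unique configuration at $p$ or $q$. We identify the two. This preserves connectivity, and it turns an $a$-edge or a $b$-edge into a single edge that moves $U$ along an arc with that letter.

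**Definition 8.** Let $M$ be the machine of Theorem 1 for $L$, and let $\pi_1<\dots<\pi_d$ be odd primes. The program $\Gamma_L$ contains the states of $M$ and the following parts.

(i) Each transition that reads a letter becomes an edge with that letter.

(ii) Each other transition $p\to q$ is replaced by *gadgets* with parameters $(m,m',r)$. We use $(2,\pi_i,0)$ for $\mathrm{inc}_i$ and $(\pi_i,2,0)$ for $\mathrm{dec}_i$. For $\mathrm{zero}_i$ we use one gadget $(\pi_i,\pi_i,r)$ for each $0<r<\pi_i$.

A gadget has two *halves*. The half at $p$ has new states $p_0,\dots,p_{r+m}$ and the edges
$$p\xrightarrow{Y?}p_0,\qquad p_{j+1}\xrightarrow{X^+}p_j\quad(0\le j<r+m),\qquad p_{r+m}\xrightarrow{Y^+}p_r .$$
The half at $q$ is built in the same way with $m'$ in place of $m$. The halves are joined by the *bridge* $p_r\xrightarrow{X?}q_r$.

(iii) There are two *hubs* $H_0,H_1$, each with loops labeled $X^+,Y^+,a,b$. There are edges $H_0\xrightarrow{Y?}q_{\rm in}$ and $q_{\rm acc}\xrightarrow{Y?}H_1$. One further state $o$ has the edges $H_0\xrightarrow{a}o\xleftarrow{b}H_1$.

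Counter $i$ is stored as the exponent of $\pi_i$ in the height of $X$. Each $\mathrm{inc}_i$ uses up a factor $2$, and the total number of prime factors can grow only at a hub. This is what will keep unintended configurations easy.

The *type* of a configuration is the triple $(C_X,C_Y,K)$. Here $C_X$ and $C_Y$ are the components of the frame containing $X$ and $Y$, and $K$ is the component of the letter graph containing $U$. Every edge preserves the type. Because of the loops, all configurations of one type at one hub are connected.

**Lemma 9.** *Consider the configurations of $\Gamma_L$ of a type in which $C_X$ and $C_Y$ are infinite.*

*(i) Given a configuration with register values in $A_4$, the configurations reachable from it without visiting a hub can be listed in polynomial time.*

*(ii) The configurations at $H_0$ are connected to those at $H_1$ if and only if either $K$ is ambiguous, or $0\in C_X\cap C_Y$ and some directed path in $K$ spells $\hat w$ with $w\in L$.*

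*Proof.* Define the *value* of a configuration at $o$ or at a state of $M$ to be $h(X)$. At the state $p_j$ of a half with parameter $m$, define it to be
$$h(X)+m\,h(Y)+j .$$
Letter edges, the edges $p\to p_0$ and the edges inside a half preserve the value. A bridge requires $X=0$. With $y=h(Y)$, it therefore joins the values $my+r$ and $m'y+r$. So along a path without hubs, a step either preserves the value or replaces one of its prime factors by a prime at most $\pi_d$. In particular, the value is zero everywhere on the path or nowhere.

(i) The initial value $x_0$ satisfies $|x_0|=O(n)$. By the last paragraph, every later value $x$ satisfies $|x|\le|x_0|^{\log_2\pi_d}$. Since heights are at least $-n$, both $h(X)$ and $h(Y)$ are at most $|x|+O(n)$ inside a half. Outside the halves, $h(X)=x$, and $Y$ is $0$ or has its initial content. Also $U\in K$. So polynomially many configurations are reachable, and a search lists them.

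(ii) If $K$ is ambiguous, the hubs are connected through $o$.

Suppose instead that the second condition holds, and let the accepting run of $M$ on $\hat w$ have $N$ steps. At $H_0$, move to $X=s^{2^N}(0)$ and $Y=0$, with $U$ at the start of the path, and go to $q_{\rm in}$. For $y\ge0$, a gadget leads from $(X,Y)=(s^{my+r}(0),0)$ to $(s^{m'y+r}(0),0)$. To see this, go $y$ times around the cycle of the first half, cross the bridge, and go $y$ times in the opposite direction around the cycle of the second half. Thus we can follow the run, keeping counter $i$ as the exponent of $\pi_i$. The $N$ factors $2$ suffice for all increments, so we reach $q_{\rm acc}$ and then $H_1$.

Conversely, suppose that $K$ is unambiguous and the hubs are connected. Take a path from $H_0$ to $H_1$ with no hub in between. It cannot use $o$, so it runs from $q_{\rm in}$ to $q_{\rm acc}$. It enters $q_{\rm in}$ with $Y=0$, and the first bridge it crosses belongs to $\mathrm{zero}_1$. Hence $0\in C_X\cap C_Y$. The value at that bridge is $\pi_1y+r$ with $0<r<\pi_1$, so the value is nonzero throughout.

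Let $M$ read its input by following arcs of $K$. A machine configuration then consists of a state of $M$, counter values and a vertex of $K$. It has at most one successor, since $K$ is unambiguous. Assign a machine configuration to each configuration on our path as follows. Its state is the current state of $M$, or the state to which the current half is attached. Counter $i$ is the exponent of $\pi_i$ in the value, and the vertex is $U$.

Each step of the path either preserves this machine configuration or is a forward or backward step of $M$. Successors are unique, and $q_{\rm acc}$ has no outgoing transition. So a machine configuration leads to $q_{\rm acc}$ exactly when its successor does, whenever it has one. It follows that the first machine configuration, at $q_{\rm in}$, leads to $q_{\rm acc}$. By the choice of $M$, this run follows a directed path in $K$ that spells $\hat w$ with $w\in L$. ∎

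**Lemma 10.** *Let $E=E_{\Gamma_L}$. There is a polynomial-time algorithm that, given a frame and two tuples in $A_0^k$, either decides whether they are connected or outputs a list of words. In the second case, the tuples are connected if and only if some listed word lies in $L$.*

*Proof.* By Lemma 7 and the identification made for letter edges, it suffices to treat two configurations with register values in $A_4$. If their types differ, they are not connected. Let $(C_X,C_Y,K)$ be their common type.

Suppose that $C_X$ or $C_Y$ is finite. Then only one register can take infinitely many values, and all but at most $n$ of these lie on a single ray. Store its distance along the ray in a counter, and store everything else in a finite control. This gives a one-counter automaton of polynomial size, with unit updates and zero tests. Reachability in such an automaton is a case of pushdown reachability, which is decidable in polynomial time [5].

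Suppose that both components are infinite. By Lemma 9(i), a search from each configuration either lists its whole component or reaches a hub. If both searches reach the same hub, the configurations are connected. If they reach different hubs, we apply Lemma 9(ii). This decides the question unless $K$ is unambiguous and $0\in C_X\cap C_Y$. In that case we output all $w$ such that a directed path in $K$ spells $\hat w$.

It remains to compute this list. Each vertex of $K$ starts at most one path spelling a codeword. Let $u_0,\dots,u_\ell$ be such a path. If $u_i=u_j$ with $1\le i<j\le\ell-2$, then the final factor $aa$ is also read from $u_{\ell-2-(j-i)}$, which is impossible in a codeword. So $u_1,\dots,u_{\ell-2}$ are distinct. They have outgoing arcs and therefore lie in $A_1$. Hence $\ell\le2n+2$, and it suffices to follow that many arcs from each vertex. ∎

**Theorem 11.** *From an index of an r.e. language $L$ one can construct an arity $k$ and a finite set $E$ of guarded transpositions such that*

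*(i) $L$ reduces to $\mathrm{WP}(E\cup\{e\})$ by a polynomial-time many-one reduction, and*

*(ii) $\mathrm{WP}(E\cup\{e\})$ is decidable in polynomial time with an oracle for $L$.*

*Proof.* Take $E=E_{\Gamma_L}$. Part (ii) follows from Lemmas 3 and 10.

For (i), let $\hat w=\alpha_0\cdots\alpha_{\ell-1}$ and take new constants $c_0,\dots,c_{2\ell+1}$. Let $P_w$ consist of the equations
$$s(1)\approx1,\qquad g(1)\approx1,\qquad s(c_j)\approx c_{j+1}\quad(0\le j\le2\ell),$$
$$g(c_{2i+1})\approx c_{2i+1}\ \text{ if }\alpha_i=a,\qquad g(c_{2i})\approx c_{2i}\ \text{ if }\alpha_i=b .$$
For $i=0,1$, let $t_i$ be the term $f\langle H_i,0,0,c_1\rangle$.

Step 1 of *Closure*$(P_w,t_0,t_1)$ produces one class for each constant, together with $\{t_0\}$ and $\{t_1\}$. The frame is regular, and the component of $0$ is infinite. The component of $c_1$ in the letter graph is the directed path $c_1,c_3,\dots,c_{2\ell+1}$. It is unambiguous and spells $\hat w$, which has no other codeword as a factor.

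The only terms headed by $f$ are $t_0$ and $t_1$. By Lemmas 7(i) and 9(ii), they are merged exactly when $w\in L$. Lemma 3 completes the proof. ∎

In the corollaries, $E$ ranges over finite sets of guarded transpositions of all arities $k\ge3$.

**Corollary 12.** *The problems $\mathrm{WP}(E\cup\{e\})$ include*

*(i) a problem of each r.e. Turing degree;*

*(ii) problems complete for $\mathsf{NP}$, $\mathsf{coNP}$, $\mathsf{PSPACE}$ and $\mathsf{EXPTIME}$ under polynomial-time many-one reductions;*

*(iii) a problem in $\mathsf{NP}\setminus\mathsf P$ that is not $\mathsf{NP}$-complete, provided that $\mathsf P\ne\mathsf{NP}$;*

*(iv) for each integer $c\ge1$, a problem in $\mathsf P$ that is not decidable in time $O(N^c)$ on inputs of length $N$.*

*Proof.* Theorem 11 gives (i) and the cases $\mathsf{PSPACE}$ and $\mathsf{EXPTIME}$ directly.

If $L\in\mathsf{NP}$, then the word problem is in $\mathsf{NP}$. We guess a sequence of merges and justify each by Lemma 10, with a certificate for one listed word where needed. This is sound by Lemma 3(i).

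If $L\in\mathsf{coNP}$, then the word problem is in $\mathsf{coNP}$. We guess a compatible equivalence that contains $P$ and separates $t$ from $t'$. We check by Lemma 10 that it admits no merge, with certificates that all listed words lie outside $L$. This is sound by Lemma 3(ii).

Choosing complete languages $L$ now gives (ii). For (iii), Ladner's theorem [13] provides $L\in\mathsf{NP}\setminus\mathsf P$ that is not $\mathsf{NP}$-hard under polynomial-time Turing reductions. For (iv), the reduction in Theorem 11(i) takes at most quadratic time. So it suffices to choose, by the time hierarchy theorem, a language $L\in\mathsf P$ that is not decidable in time $O(N^{2c})$. ∎

**Corollary 13.** *The set of pairs $(k,E)$ with $\mathrm{WP}(E\cup\{e\})\in\mathsf P$ is $\Sigma^0_3$-complete.*

*Proof.* The condition says that some polynomially clocked machine agrees on all inputs with a given r.e. predicate, so it is $\Sigma^0_3$. For every $\Sigma^0_3$ set $J$ there is a uniformly r.e. sequence of languages $L_i$ such that $L_i$ is cofinite for $i\in J$ and undecidable for $i\notin J$ [21, Section IV.3]. Applying Theorem 11 to $L_i$ gives hardness. ∎

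**Corollary 14.** *There is a set $E$ such that $\mathrm{WP}(E\cup\{e\})$ is undecidable, while for each fixed finite $P$ the relation $\approx_{E\cup\{e\}\cup P}$ on ground terms is decidable in polynomial time.*

*Proof.* Take $E=E_{\Gamma_L}$ with $L$ undecidable, and fix $P$. During *Closure*, call a class *special* if it contains a side of an equation of $P$. There are at most $|P|$ special classes. In any other class all terms have the same head, and if that head is $s$, their arguments are equivalent. So an element is special if it has two preimages under $s$, or if it is marked and has a preimage.

Let $u_0,\dots,u_\ell$ be a path spelling a codeword in the proof of Lemma 10, and let $1\le i\le\ell-2$. Then $u_i=s^2(u_{i-1})$, and $u_i$ has an outgoing arc. If $u_i$ is marked, it is special. Otherwise $u_i=s(u)$ with $u$ marked. In that case either $u=s(u_{i-1})$ and $u$ is special, or $u_i$ has two preimages and is special.

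Thus each of the distinct elements $u_1,\dots,u_{\ell-2}$ is a special class or the image of one, and $\ell\le2|P|+2$. The oracle for $L$ can therefore be replaced by a finite table that depends only on $P$. ∎

## 4 Example of congruence closure modulo $E\cup\{e\}$

Let $L$ be any r.e. language, let $E=E_{\Gamma_L}$, and take $w=a$. Then $\hat w=aababaa$. The set $P_w$ makes $c_0,\dots,c_{15}$ a chain under $s$ and marks $1,c_1,c_3,c_4,c_7,c_8,c_{11},c_{13}$. The component of $c_1$ in the letter graph is
$$c_1\xrightarrow{a}c_3\xrightarrow{a}c_5\xrightarrow{b}c_7\xrightarrow{a}c_9\xrightarrow{b}c_{11}\xrightarrow{a}c_{13}\xrightarrow{a}c_{15}.$$

We show how $t_0$ begins the $a$-loop at $H_0$, by executing $U?$ and then $U^+$. Only the data places are displayed.

| Step | $(W_1,W_2,W_3,X,Y,U)$ | Justification |
|---|---|---|
| 1 | $(1,0,1,0,0,c_1)$ | Enter the path for $U?$ |
| 2 | $(1,0,c_1,0,0,1)$ | Swap $(U\ W_3)$ |
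| 3 | $(s(1),0,g(c_1),0,0,1)$ | $P_w$ |
| 4 | $(s(0),1,g(c_1),0,0,1)$ | $e$, then cross the middle edge |
| 5 | $(1,0,1,0,0,c_1)$ | $e$, $P_w$, swap $(U\ W_3)$, then enter the path for $U^+$ |
| 6 | $(s(1),c_1,g(1),0,0,0)$ | Swap $(U\ W_2)$, $P_w$ |
| 7 | $(c_2,1,1,0,0,0)$ | $e$, $P_w$ |
| 8 | $(c_2,0,1,0,0,1)$ | Swap $(U\ W_2)$, then cross the middle edge |
| 9 | $(1,0,1,0,0,c_2)$ | Swap $(U\ W_1)$ |

No equation of the theory changes the size of a term. The new occurrence of $s$ comes from the ground equation $s(1)\approx1$. On this instance, Lemma 10 outputs the single word $a$, so $t_0\approx t_1$ follows exactly when $a\in L$.

Next, add new constants $c'_1,\dots,c'_6$ and the equations $s(c'_j)\approx c'_{j+1}$ for $j<6$, $s(c'_6)\approx c_{11}$, and $g(c'_j)\approx c'_j$ for $j=1,3,4$. The component gains the branch
$$c'_1\xrightarrow{a}c'_3\xrightarrow{a}c'_5\xrightarrow{b}c_{11}.$$
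It is still unambiguous, and the path from $c'_1$ spells $aabaa$. Now $t_0\approx t_1$ follows exactly when $L$ contains $a$ or the empty word.

Finally, add $g(c_0)\approx c_0$. Both letters then lead from $c_1$ to $c_3$. Many choices of this kind would let a short input spell exponentially many words. But one choice already makes the component ambiguous, so $t_0\approx t_1$ follows through the state $o$, whatever $L$ is.

## 5 Conclusion

We have shown that guarded transpositions, together with the single nested equation $e$, give word problems of every r.e. polynomial-time Turing degree. This limits how far the polynomial-time result of Kim and Lynch [11] can be extended. In any class of theories containing ours, such as the finite leaf permutative theories of depth two with constants, the polynomial cases have no common exponent. They also cannot be recursively enumerated, even with an oracle for the halting problem. Every effective sufficient condition for polynomial-time congruence closure must therefore miss some of them.

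The construction uses constants in the flat equations, and the arity of $f$ depends on $L$. We leave open whether the theorem holds without constants, or for one fixed arity with finitely many additional constants.
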